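# THE OPTIMAL EXPONENT OF CONCAVE FUNCTIONAL SEARCH ON GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph indices are increasingly searched with scores that are not distances. Search on L2 Graph (SL2G) has a guarantee for concave scores when the level sets are round at the scale of the gaps in the data. We determine what graph search can achieve without that assumption. Take $n$ uniform random points in a ball of fixed dimension $d\ge2$. Consider best-first (beam) search for the exact maximizer, on a single directed graph over these points, from a query-independent entry. The following hold with high probability. If the roundness required by SL2G is relaxed by a sufficiently large constant factor, search on the L2 Delaunay graph can be forced to evaluate 99% of the data. For general concave scores, **every** graph, with any number of edges, needs $\Omega(n^{1-1/d})$ edge scans. One graph achieves $O(n^{1-1/d})$ for all concave scores. The optimal time in this model is therefore $\Theta(n^{1-1/d})$.

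## 1 INTRODUCTION

Retrieval systems often rank items by a learned matching function. Tan, Zhou, Xu and Li (2018; 2020) formalized this task as Optimal Binary Functional Search (OBFS): given a query $q$, maximize $f(x,q)$ over a data set $S$. Their method, SL2G, builds the Euclidean Delaunay graph of $S$ and searches it by $f$. They prove that greedy search reaches a prescribed level of a concave score under two assumptions. A ball of radius $r$ must roll inside the superlevel sets, and every ball of radius $r$ must contain a data point.

The first assumption is a strong one for a learned score, which may be far more sensitive in one direction than in another. One might hope to remove it by widening the beam or choosing a better graph. For arbitrary data this is hopeless, because a concave function can rank points in convex position in any order. The question is meaningful for dense random data, the setting for which the SL2G guarantee was designed.

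We answer it for uniform data in a ball of fixed dimension. Our contributions are as follows.

- **The radius in the SL2G guarantee is sharp up to a constant factor.** The guarantee applies at $r=C(\log n/n)^{1/d}$. At $r=c(\log n/n)^{1/d}$, search on the L2 graph can degenerate to an almost complete scan, whatever the beam width (Theorem 1).
- **Every graph needs time $\Omega(n^{1-1/d})$ for general concave scores** (Theorem 2). The hard scores are ReLU networks with one hidden layer of $O(\log n)$ units. The graph may have any size and may be designed for the query distribution. If only distinct score evaluations are charged, we prove the bound $\Omega(\sqrt n/\log^3 n)$, which is nearly tight for $d=2$ (Proposition 1).
- **The time bound is attained** (Theorem 3). We construct a graph with $O(n^{2-1/d})$ edges on which unmodified best-first search carries out a cutting-plane-like method.

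The lower bounds concern exact search on one graph over the data points. They do not cover an entry vertex chosen by separate upper layers, as in HNSW.

## 2 BACKGROUND OF LOWER BOUNDS FOR SEARCH ON GRAPHS

Most theory for graph indices concerns distances. In fixed dimension, suitable graphs support approximate Euclidean search in polylogarithmic time (Arya & Mount, 1993). Xu et al. (2024) show that an index built with one metric can be searched with another when the two agree up to a bounded factor. General concave scores have no such relation to a fixed metric.

One group of negative results concerns particular graphs. Indyk & Xu (2023) give hard instances for popular constructions. Al-Jazzazi et al. (2025) give a planar data set and a navigable graph on which beams of nearly linear width fail. We follow the latter in separating the search order from the stopping rule.

A second group concerns all graphs. Diwan et al. (2024) and Lu & Tao (2025) bound the size of graphs on which greedy search succeeds. Closest to our work, Daliri et al. (2026) prove a linear time bound for graph-based Euclidean search on worst-case inputs, including hierarchical indices. Lu (2026) bounds degree and evaluation cost on the sphere for graphs that succeed from every entry. Our bound applies to uniform data in fixed dimension, where Euclidean search is easy. The difficulty comes entirely from the score, and the bound has a matching construction.

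Several of our tools have classical precedents. Thin slabs give lower bounds for range searching (Chazelle, 1989). Those bounds weaken as storage grows, whereas ours allows any number of edges. Hiding an optimum in nested intervals, and localizing it from function values, both go back to Nemirovski & Yudin (1983). Lemma 2 is a discrete relative of the intersection inequality of Busemann (1953). Lemma 3 uses a packing argument in the spirit of economical cap coverings (Bárány & Larman, 1988). Outside graph search, Har-Peled et al. (2019) minimize convex functions over planar point sets using value and derivative queries.

## 3 CONCAVE FUNCTIONAL SEARCH ON GRAPHS

We first fix the search model. We then treat the L2 graph, arbitrary graphs, and the optimal construction.

### 3.1 DEFINITIONS AND NOTATIONS

The dimension $d\ge2$ is fixed. Positive constants $c,C$ depend only on $d$ unless stated otherwise, and may change between occurrences. We write $f(x)$ for $f(x,q)$. A *random data set* consists of $n$ independent uniform points of the unit ball. "With high probability" means with probability tending to one as $n\to\infty$.

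**Definition 1.** *An index on $S$ consists of a loopless directed graph on $S$, an entry vertex $s\in S$, and an ordering of $S$ for breaking ties. Given $f$, write $x\succ x'$ if $f(x)>f(x')$, or if the scores are equal and $x$ wins the tie.*

**Algorithm 1** Best-First Search

1. Initially only $s$ is *seen*. A vertex is *waiting* if it is seen but not yet expanded.
2. While some vertex is waiting, choose the $\succ$-greatest one and *expand* it: scan all its outgoing edges and mark their endpoints as seen.

**Definition 2.** *The time after an expansion is the total number of edges scanned so far. The number of evaluations is the number of vertices seen so far.*

Beam search of width $W$ runs Algorithm 1 until the best $W$ seen vertices have all been expanded. Greedy search is the case $W=1$. Our lower bounds concern the first expansion after which a maximizer has been seen, so they hold for every stopping rule.

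Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $B(x,r)$, $E$ | closed ball; the domain $E=B(0,1)$ |
| $\operatorname{vol}$ | volume, normalized so that $\operatorname{vol}E=1$ |
| $\deg x$ | out-degree of $x$ |
| $h$-isolated point | a point of $S$ at distance at least $h$ from all other points of $S$ |

### 3.2 SEARCH ON THE L2 GRAPH

Theorem 2 of Tan et al. (2018) considers a concave $f$, a level $a^*<\max_E f$, and a radius $r$ with these properties.

**(a)** For all $a\le a^*$ and $x\in f^{-1}(a)$, some open ball of radius $r$ lies in $\{f>a\}$, and its boundary meets $f^{-1}(a)$ exactly at $x$.

**(b)** Every open ball of radius $r$ in $E$ meets $S$.

It concludes that greedy search on the Delaunay graph reaches a value of at least $a^*$. For random data, a union bound over a net gives (b) with high probability at $r=C(\log n/n)^{1/d}$. A constant factor below this radius, even an unlimited beam is of almost no use.

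**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $c=c(d,\varepsilon)>0$ such that a random data set has the following property with high probability. For every entry vertex there are a continuous concave $f$ on $E$ and a level $a^*$ such that:*

1. *assumption (a) holds with $r=c(\log n/n)^{1/d}$;*
2. *exactly one data point $y$ has $f(y)\ge a^*$;*
3. *best-first search on the Delaunay graph evaluates at least $(1-\varepsilon)n$ points before it sees $y$.*

The proof, in Appendix A, finds a point whose Delaunay neighbors all avoid a very wide cone.

### 3.3 SEARCH ON AN ARBITRARY GRAPH

The general lower bound rests on two facts. The first is that the work done outside a superlevel set does not depend on the ranking inside it.

**Lemma 1.** *Fix an index and a set $K\subset S$. Suppose two rankings agree on $S\setminus K$, and both put $K$ above $S\setminus K$. Then the two searches expand the same vertices of $S\setminus K$. Each such vertex is preceded by the same set of expansions in both searches.*

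*Proof.* Call a moment between expansions *quiet* if no vertex of $K$ is waiting. A vertex outside $K$ can be chosen only at a quiet moment.

From any state, the vertices expanded until a quiet moment is reached are exactly those reachable from a waiting vertex of $K$ through unexpanded vertices of $K$. This set does not depend on the ranking within $K$. Hence both searches have the same expanded set at their first quiet moment. They have the same waiting set, and so choose the same next vertex. Repeating the argument proves the claim. □

The second fact is that an adjacency list can be concentrated near only a few hyperplanes. Let $u$ be a uniform random unit vector, and let $V(z_1,\dots,z_m)$ be the Euclidean $m$-dimensional volume of the parallelepiped spanned by $z_1,\dots,z_m$. For linearly independent vectors,

$$\Pr\Big[\max_{i\le m}|\langle u,z_i\rangle|\le w\Big]\le \frac{Cw^m}{V(z_1,\dots,z_m)}. \tag{1}$$

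Indeed, write a standard Gaussian vector as $\xi=\|\xi\|u$. The event $\|\xi\|\le2\sqrt d$ has probability at least $1/2$ and is independent of $u$. The vector $(\langle \xi,z_i\rangle)_{i\le m}$ has density at most $1/V$.

**Lemma 2.** *Let $N\subset\mathbb R^d\setminus\{0\}$ have at most $D$ points, where $D\ge1$. Suppose the points of $N\cup\{0\}$ have pairwise distances at least $h$. For $0<\tau\le1$, let $A(u)$ be the largest integer $a\ge0$ such that at least $a$ points $z\in N$ satisfy*
$$|\langle u,z\rangle|\le \tau h\,a/D .$$
*Then $\mathbb E\,A(u)\le C\tau$.*

*Proof.* Rescale so that $h=1$. Fix $u$ with $a=A(u)\ge1$, and let $Z_0$ consist of $a$ points satisfying the inequality. We show that many tuples from $Z_0$ span a large volume.

For $i=1,\dots,d$, sort $Z_{i-1}$ by distance to $\operatorname{span}(z_1,\dots,z_{i-1})$. Let $Z_i$ be the nearest $\lceil|Z_{i-1}|/2\rceil$ points. Choose $z_i$ among the farthest $\lceil|Z_{i-1}|/2\rceil$ points, and let $\rho_i$ be its distance to that span. This procedure can produce at least $ca^d$ different sequences $(z_1,\dots,z_d)$, with repeated entries allowed.

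Consider one such sequence. Every point of $Z_i$ is within $\rho_i$ of $\operatorname{span}(z_1,\dots,z_{i-1})$. Since $z_{i+1}\in Z_i$, we have $\rho_1\ge\dots\ge\rho_d$. Also $\rho_1\ge1$.

Take an orthonormal basis with $z_i\in\operatorname{span}(e_1,\dots,e_i)$ for all $i$. In this basis, $Z_d$ lies in $\prod_i[-\rho_i,\rho_i]$. Let $m$ be the last index with $\rho_m\ge1$. Separation gives

$$2^{-d}a\le|Z_d|\le C\prod_{i\le d}(1+\rho_i)\le C\prod_{i\le m}\rho_i=C\,V(z_1,\dots,z_m).$$

Let $P_m$ count the $m$-tuples from $Z_0$ with $V\ge ca$. Each is a prefix of at most $a^{d-m}$ sequences. Thus $ca^d\le\sum_m a^{d-m}P_m$, that is, $a\le C\sum_m a^{1-m}P_m$. Rounding $a$ up to a power of two yields, for every $u$,

$$A(u)\le C\sum_{m=1}^d\ \sum_{\mathbf z\in N^m}\ \sum_{\substack{b\in\{1,2,4,\dots\}\\ b\le CV(\mathbf z)}} b^{1-m}\,\mathbf 1\Big[\max_i|\langle u,z_i\rangle|\le \frac{\tau b}D\Big].$$

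By (1), a summand has expectation at most $C(\tau/D)^m\,b/V(\mathbf z)$. The geometric sum over $b$ is at most $C(\tau/D)^m$. There are at most $D^m$ tuples, so $\mathbb EA\le C\sum_m\tau^m\le C\tau$. □

**Theorem 2.** *Let $S\subset E$ have $n\ge2$ points, at least half of which are $h$-isolated, where $0<h\le1$. Put $J=\lceil\log_2(n^2/h)\rceil$. There is a distribution of concave scores, each a one-hidden-layer network with $2J$ ReLU units, such that for every index on $S$ and every $T\ge1$,*

$$\Pr\big[\text{best-first search sees a maximizer over }S\text{ by time }T\big]\le C\sqrt{\frac{T}{nh}} .$$

*Proof.* **The scores.** For $t\in[-1,1)$ and $0\le j\le J$, let $Q_j(t)$ be the half-open dyadic interval of length $2^{-j}$ containing $t$. Let $I_j$ be the closed interval with the same center and twice the length. Then $I_j\setminus I_{j+1}$ has two components, of lengths $\frac14 2^{-j}$ and $\frac34 2^{-j}$.

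Define $g_t=8^{-j}$ at both endpoints of $I_j$. Interpolate linearly between consecutive endpoints, and continue the two outermost pieces linearly. The absolute slopes on $I_j\setminus I_{j+1}$ are $\frac72 4^{-j}$ and $\frac76 4^{-j}$. Since $\frac72\cdot\frac14<\frac76$, the function $g_t$ is convex, with $2J$ breakpoints. Set

$$\varphi(x)=\langle u,x\rangle/4,\qquad f_{u,t}(x)=-g_t(\varphi(x)).$$

Let $S'$ be the set of $h$-isolated points. To draw a query, choose $u$ uniformly, choose a *target* $y\in S'$ uniformly and independently, and put $t=\varphi(y)$. Then $\varphi(S)\subset I_0$, and $y$ is a maximizer.

By (1), the probability that $\varphi(x)\in I_J$ for some other data point $x$ is at most $Cn2^{-J}/h\le C/n$. Also $\Pr[y=s]\le2/n$. We discard these two events, so that $y$ is the unique maximizer and is not the entry.

**The edge that finds the target.** Fix $u$. For any $t\in[-1,1)$, let $X(t)$ be the set of vertices whose expansion under $f_{u,t}$ ends by time $T$.

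Let $0\le j<J$. The interval $Q=Q_{j+1}(t)$ determines $I_0,\dots,I_{j+1}$, and hence all values of $g_t$ outside $I_{j+1}$. Points with $\varphi(x)\in I_{j+1}$ rank above all others. By Lemma 1, the set

$$X_j(Q)=\{x\in X(t):\varphi(x)\in I_j\setminus I_{j+1}\}$$

depends on $t$ only through $Q$. For each $t$ these $J$ sets are disjoint and have total degree at most $T$. Integrating over $t\in[-1,1)$ gives

$$\sum_{j<J}2^{-j}\sum_{Q}\ \sum_{x\in X_j(Q)}\deg x\le4T, \tag{2}$$

where $Q$ ranges over the dyadic subintervals of $[-1,1)$ of length $2^{-j-1}$.

Let $N_j(x)$ be the set of out-neighbors $z\in S'$ of $x$ with $|\langle u,z-x\rangle|\le8\cdot2^{-j}$. Suppose a target $y$ is seen by time $T$ in its own query, first through the edge $x\to y$. Then for some $j<J$,

$$x\in X_j\big(Q_{j+1}(\varphi(y))\big)\qquad\text{and}\qquad y\in N_j(x). \tag{3}$$

The second statement holds because $\varphi(x)$ and $\varphi(y)$ both lie in $I_j$.

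**Counting targets.** Put $\tau=\sqrt{T/(nh)}$. We may assume $\tau\le1$. Call a pair $(x,j)$ *poor* if

$$|N_j(x)|\le\frac{8\cdot 2^{-j}}{\tau h}\deg x,$$

and *rich* otherwise. By (2), at most $32T/(\tau h)$ targets satisfy (3) with a poor pair.

For rich pairs, fix $x$ and take the smallest $j$ for which $(x,j)$ is rich. The sets $N_j(x)$ decrease with $j$, so this one contains every target that $x$ finds through a rich pair. If its size is $a$, each of its points satisfies

$$|\langle u,z-x\rangle|\le8\cdot2^{-j}<\tau h\,a/\deg x .$$

Apply Lemma 2 with $D=\deg x$ to the out-neighbors of $x$ in $S'$, translated by $-x$. In expectation over $u$, the vertex $x$ accounts for at most $C\tau$ targets through rich pairs.

Sum over $x$ and divide by $|S'|\ge n/2$. The success probability is at most

$$\frac{64T}{\tau nh}+C\tau+\frac Cn\le C\tau. \qquad\square$$

The query distribution does not depend on the index, so the bound also holds for randomized indices and random entries. Taking $q$ to be the vector of network weights makes all these scores instances of one binary functional, which the index designer may know in advance.

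**Corollary 1.** *With high probability over a random data set, every index needs time $\Omega(n^{1-1/d})$ to see a maximizer for half of the queries of Theorem 2.*

*Proof.* Put $h=(8n)^{-1/d}$. The number of pairs at distance less than $h$ has mean at most $n/16$ and variance $O(n)$. With high probability there are at most $n/4$ such pairs, so half of the points are $h$-isolated. □

An implementation can avoid evaluating a vertex twice. Charging only for distinct evaluations still leaves a polynomial cost, as we prove in Appendix B.

**Proposition 1.** *In the setting of Theorem 2 with $d=2$, the probability of seeing a maximizer within $T$ evaluations is at most $C\sqrt{J^3T/(nh)}$. For random data in any fixed dimension $d\ge2$, with high probability every index needs $\Omega(\sqrt n/\log^3n)$ evaluations for some concave score.*

### 3.4 A GRAPH THAT ATTAINS THE BOUND

Suppose best-first search is offered several disjoint directed paths. It first finishes the path whose worst vertex is best. If each path lists the vertices of a simplex, the search therefore selects a simplex lying in the highest possible superlevel set. We use this to trap the optimum in regions of geometrically decreasing volume.

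All simplices below are $d$-dimensional, with ordered vertices. For $\Delta=\operatorname{conv}(p_0,\dots,p_d)$, define its *corners* and *enlargements* by

$$\Delta^i=p_i+\tfrac14(\Delta-p_i),\qquad \Delta[M]=\Big\{\sum_i\lambda_ip_i:\sum_i\lambda_i=1,\ |\lambda_i|\le M\Big\}.$$

Put $M_0=2^{d+1}$. We use two elementary facts.

**(F1)** *If $K\supset\Delta$ is convex and $\operatorname{vol}K\le M\operatorname{vol}\Delta$, then $K\subset\Delta[M]$. Also $\operatorname{vol}\Delta[M]\le d!(2M)^d\operatorname{vol}\Delta$.* For the first claim, Cramer's rule expresses each $|\lambda_i|$ of a point of $K$ as the volume of a simplex in $K$ divided by $\operatorname{vol}\Delta$. For the second, use $\lambda_1,\dots,\lambda_d$ as coordinates.

**(F2)** *A simplex with one vertex in each corner of $\Delta$ has volume at least $\operatorname{vol}\Delta/M_0$.* Its matrix of barycentric coordinates is $\frac34I+\frac14P$ with $P$ stochastic. All eigenvalues of this matrix have modulus at least $\frac12$.

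**Lemma 3.** *There is $C_1\ge1$ such that, for every $v\in(0,1)$, some finite family $\mathcal F(v)$ of simplices of volume $v$ in $E$ satisfies:*

1. *every convex $K\subset E$ with $\operatorname{vol}K\ge C_1v$ contains a member;*
2. *every convex $K$ contains at most $C(\operatorname{vol}K/v)^{d+1}$ members;*
3. *every point belongs to at most $Cv^{1-d}$ members.*

The proof is in Appendix C. Set $M=C_1M_0$ and $v_j=M^{-j}$. Let $L$ be the largest integer with $v_L\ge C_2n^{-1/d}$, where $C_2$ is a sufficiently large constant. Members of $\mathcal F(v_j)$ have *level* $j$.

**Algorithm 2** Construction of the Index

1. Choose any entry $s\in S$.
2. For each simplex $\Delta$ of level $1,\dots,L$, choose data points $z_i(\Delta)\in\Delta^i$ for $0\le i\le d$. All chosen points must be distinct from each other and from $s$.
3. Add the path $z_0(\Delta)\to\dots\to z_d(\Delta)$. Let $\hat\Delta$ be the convex hull of its vertices, and put $R(\Delta)=\hat\Delta[M]$.
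4. Join $s$ to $z_0(\Delta)$ for every $\Delta$ of level 1. These simplices are the *children* of $s$.
5. If $\Delta$ has level $j<L$, its *children* are the simplices $\Delta'\subset R(\Delta)$ of level $j+1$. Join $z_d(\Delta)$ to each $z_0(\Delta')$.
6. If $\Delta$ has level $L$, join $z_d(\Delta)$ to all other points of $S\cap R(\Delta)$.
7. Break ties in favor of vertices of larger level.

**Theorem 3.** *With high probability over a random data set, Algorithm 2 can be carried out and produces $O(n^{2-1/d})$ edges. For every concave $f$ on $E$, after $O(\log n)$ expansions and time $O(n^{1-1/d})$, best-first search on this index has seen an exact top-$k$ set for every $k\le n^{1-1/d}$.*

*Proof.* Polytopes with at most $2d+2$ facets have bounded VC dimension. The standard relative approximation bound (see Har-Peled & Sharir, 2011) therefore gives, with high probability and simultaneously for all such polytopes $P$,

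$$\tfrac12n\operatorname{vol}(P\cap E)-C\log n\le|S\cap P|\le2n\operatorname{vol}(P\cap E)+C\log n. \tag{4}$$

**There are enough vertices.** By (4), each corner of level $j$ contains at least $cnv_j$ points of $S\setminus\{s\}$. Let each corner spread one unit of weight evenly over these points. By Lemma 3(3), a data point receives total weight at most

$$\sum_{j\le L}\frac{Cv_j^{1-d}}{nv_j}\le\frac{C}{nv_L^d}\le1$$

when $C_2$ is large. This implies Hall's condition, so Step 2 is possible.

By (F1) and Lemma 3(2), the entry and every simplex have $O(1)$ children. By (4), the lists in Step 6 have length $O(nv_L)=O(n^{1-1/d})$, which gives the edge bound. By Lemma 3(1), the entry has a child. If $\Delta$ has level $j<L$, then (F2) gives $\operatorname{vol}\hat\Delta\ge C_1v_{j+1}$, so $\Delta$ has a child inside $\hat\Delta$.

**The search never returns to an earlier level.** Call $\Delta$ *completed* when $z_d(\Delta)$ is expanded. We show by induction that the search completes a chain $\Delta_1,\dots,\Delta_L$, each a child of the previous one. Between consecutive completions it expands only vertices on paths of the current children. If $x_j$ is the $\succ$-least vertex on the path of $\Delta_j$, we also claim:

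- **(i)** $x_j$ ranks above the least vertex of every sibling path.
- **(ii)** Just after $\Delta_j$ is completed, $x_j$ ranks above all waiting vertices except those revealed by that last expansion.

Suppose $\Delta_{j-1}$ has just been completed, and take a child inside $\hat\Delta_{j-1}$. By concavity, every vertex on its path has score at least $f(x_{j-1})$. By the tie rule and (ii), each ranks above all waiting vertices of earlier levels. Until some child is completed, every child path has a waiting vertex. Hence only vertices on child paths are expanded until then. For $j=1$ the same conclusion is immediate.

Let $\Delta_j$ be the first child completed. When $x_j$ was chosen, it ranked above every other waiting vertex, including one on each sibling path. This gives (i). The remaining vertices of its own path rank above $x_j$, so they were expanded immediately afterwards. This gives (ii).

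The argument also shows that $b_j=f(x_j)$ is nondecreasing in $j$. Each level takes $O(1)$ expansions. Thus $\Delta_L$ is completed after $O(\log n)$ expansions and time $O(n^{1-1/d})$.

**The chain traps the best points.** Put $K_j=\{x\in E:f(x)>b_j\}$. We prove $K_j\subset R(\Delta_j)$ by induction.

Any level-$j$ simplex inside $K_j$ is one of the current children. This is trivial for $j=1$, and otherwise follows from $K_j\subset K_{j-1}\subset R(\Delta_{j-1})$. All vertices on its path would score above $b_j$, contradicting (i). So there is no such simplex, and Lemma 3(1) gives $\operatorname{vol}K_j<C_1v_j\le M\operatorname{vol}\hat\Delta_j$.

If $K_j$ is empty, the claim is trivial. Otherwise, by concavity, its closure contains $\{f\ge b_j\}\supset\hat\Delta_j$. Now (F1) gives $K_j\subset R(\Delta_j)$.

Once $\Delta_L$ is completed, all of $S\cap R(\Delta_L)$ has been seen. This set contains every data point with score above $b_L$. It also contains $S\cap\hat\Delta_L$, whose points have score at least $b_L$. By (4), there are at least $n^{1-1/d}$ of the latter when $C_2$ is large. □

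In particular, a beam of width $C\log n$, stopped after $Cn^{1-1/d}$ edge scans, returns the exact answer.

## 4 CONCLUSION

For uniform data in a ball of fixed dimension $d\ge2$, Corollary 1 and Theorem 3 give, with high probability,

$$\min_{\text{index}}\ \max_{f\text{ concave}}\ (\text{time until best-first search sees a maximizer})=\Theta(n^{1-1/d}).$$

On the L2 Delaunay graph the same task takes at least linear time, and this already happens a constant factor below the radius required by SL2G. A better graph therefore gives a polynomial improvement, and the exponent $1-1/d$ is its limit.

Three questions remain open here. Can a graph of near-linear size attain the optimal time? Does the exponent $1-1/d$ also govern distinct evaluations for $d\ge3$? Does the lower bound extend to hierarchical indices?

## REFERENCES

Y. Al-Jazzazi, H. Diwan, J. Gou, C. Musco, C. Musco, T. Suel. Distance adaptive beam search for provably accurate graph-based nearest neighbor search. arXiv:2505.15636, 2025.

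S. Arya, D. Mount. Approximate nearest neighbor queries in fixed dimensions. SODA, 1993.

I. Bárány, D. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 1988.

H. Busemann. Volume in terms of concurrent cross-sections. *Pacific J. Math.*, 1953.

B. Chazelle. Lower bounds on the complexity of polytope range searching. *J. Amer. Math. Soc.*, 1989.

M. Daliri, M. Daneshvaramoli, P. Dutta, E. Liberty, C. Musco, C. Musco, T. Suel. On worst-case guarantees for graph-based nearest-neighbor search. arXiv:2610.38133, 2026.

H. Diwan, J. Gou, C. Musco, C. Musco, T. Suel. Navigable graphs for high-dimensional nearest neighbor search: constructions and limits. arXiv:2405.18680, 2024.

S. Har-Peled, M. Jones, S. Rahul. Active learning a convex body in low dimensions. arXiv:1903.03693, 2019.

S. Har-Peled, M. Sharir. Relative $(p,\varepsilon)$-approximations in geometry. *Discrete Comput. Geom.*, 2011.

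P. Indyk, H. Xu. Worst-case performance of popular approximate nearest neighbor search implementations: guarantees and limitations. arXiv:2310.19126, 2023.

K. Lu. Sharp limits of graph-based nearest neighbor search on the sphere. arXiv:2611.07603, 2026.

S. Lu, Y. Tao. Proximity graphs for similarity search: fast construction, lower bounds, and Euclidean separation. arXiv:2509.07732, 2025.

A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

S. Tan, Z. Zhou, Z. Xu, P. Li. Fast binary functional search on graph. Manuscript, 2018.

S. Tan, Z. Zhou, Z. Xu, P. Li. Fast item ranking under neural network based measures. WSDM, 2020.

H. Xu, S. Silwal, P. Indyk. A bi-metric framework for fast similarity search. arXiv:2406.02891, 2024.

## A PROOF FOR THEOREM 1

Constants in this section may also depend on $\varepsilon$. Choose $\delta\in(0,\frac12)$ with $(1-2\delta)^d>1-\varepsilon$. With high probability, $B(0,1-2\delta)$ contains at least $(1-\varepsilon)n$ data points, and no data point lies on $\partial E$.

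**A local pattern.** For $\nu\in\{e_d,-e_d\}$, consider the convex cone $\mathcal C_\nu=\{z:\langle z,\nu\rangle\ge\frac\delta8\|z\|\}$ and the $2d$ points

$$0,\qquad-\nu,\qquad\pm e_i+\tfrac\delta{16}\nu\quad(1\le i<d).$$

The nonzero points lie outside $\mathcal C_\nu$. Their convex hull contains $0$ in its interior, so the Voronoi cell of $0$ is bounded.

Both properties survive small perturbations. We can therefore choose $\gamma,R_0>0$ so that the $\gamma$-balls around the pattern points are disjoint and lie in $B(0,R_0/3)$, and so that the following holds. If one point is chosen in each ball, with $y$ chosen near $0$, then:

- the other chosen points are at distance more than $\gamma$ from $y+\mathcal C_\nu$;
- the Voronoi cell of $y$ lies in $B(y,R_0/3)$.

After adding any points outside $B(0,R_0)$, all Delaunay neighbors of $y$ still belong to the pattern, since each is within $2R_0/3$ of $y$.

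Scale the pattern by $\lambda$, where $(R_0\lambda)^d=\beta:=(\ln n)/(4n)$. Pack $\Omega(n/\log n)$ disjoint balls of radius $R_0\lambda$ into $B(-(1-\frac\delta2)\nu,\frac\delta8)$. The probability that the data in a given ball form exactly such a perturbed pattern is

$$p=\frac{n!}{(n-2d)!}(\gamma\lambda)^{2d^2}(1-\beta)^{n-2d}\ge n^{-1/3}$$

for large $n$. For two given balls, the analogous formula gives a joint probability of at most $(1-\beta)^{-4d}p^2=(1+o(1))p^2$. By Chebyshev's inequality, with high probability the pattern occurs for both choices of $\nu$.

**The score.** Given the entry $s$, choose $\nu$ with $\langle s,\nu\rangle\ge0$, and let $y$ be the central point of a corresponding pattern. The ball $B_s=B(\delta s,1-\delta)$ contains $s$ and $B(0,1-2\delta)$, and lies in the interior of $E$. Each $z\in B_s$ has $\langle z-y,\nu\rangle\ge3\delta/8$ and $\|z-y\|\le2$. Hence $B_s\subset y+\mathcal C_\nu$.

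Put $r=\gamma\lambda/4$ and

$$A_0=B(y,2r),\qquad A_1=\operatorname{conv}\big(B(y,4r)\cup B_s\big).$$

The only data point in $A_0$ is $y$. The set $A_1$ lies within $\gamma\lambda$ of the cone, so it contains no Delaunay neighbor of $y$. Also $A_0\subset\operatorname{int}A_1$ and $A_1\subset\operatorname{int}E$.

Choose $H>1$ with $(1-\frac1H)A_0+\frac1HE\subset A_1$, and define

$$\Gamma=\operatorname{conv}\big((A_0\times\{0\})\cup (A_1\times\{-1\})\cup (E\times\{-H\})\big),\qquad f(x)=\max\{a:(x,a)\in\Gamma\}.$$

The function $f$ is concave and upper semicontinuous. It takes its minimum $-H$ at every point of $\partial E$, so it is continuous on $E$. Its maximum $0$ is attained exactly on $A_0$, and the choice of $H$ gives $\{f\ge-1\}=A_1$.

For $-H\le a<0$, the set $\{f\ge a\}$ is the section of $\Gamma$ at height $a$. Its interior is $\{f>a\}$ and its boundary is $f^{-1}(a)$. Each of $A_0,A_1,E$ is a union of closed balls of radius $2r$. Taking convex combinations shows that the section is also such a union. Each $x\in f^{-1}(a)$ thus lies on the boundary of a $2r$-ball inside $\{f\ge a\}$. The open $r$-ball internally tangent to it at $x$ verifies (a).

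Choose $a^*<0$ above the scores of all data points other than $y$. This proves claims 1 and 2.

**The search.** Lemma 1 of Tan et al. (2018) states that a data point on the boundary of an open ball meeting $S$ has a Delaunay neighbor in that ball. So every point of $S\cap B_s$ has a neighbor strictly closer to the center of $B_s$, unless it is already a closest point. Closest points are mutually adjacent, since their Voronoi cells share the center. Thus $S\cap B_s$ induces a connected graph containing $s$.

Until all of $S\cap B_s$ has been expanded, one of its points is waiting. During this period only points of $A_1$ are expanded, and none of them is adjacent to $y$. This proves claim 3. □

## B A LOWER BOUND FOR DISTINCT EVALUATIONS

*Proof of Proposition 1.* Let $d=2$ and use the queries of Theorem 2. Redefine $X(t)$ as the set of vertices after whose expansion at most $T$ vertices have been seen. Its out-neighborhood has at most $T$ points. Lemma 1 again shows that $X_j(Q)$ is well defined, and (3) again holds for every target found within the budget. Fix $\eta>0$. We count these targets in three groups.

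*Coarse levels.* Let $j_1\ge1$ be least with $2^{-j_1}\le h$. For fixed $u$, the part of $X(t)$ projecting outside $I_{j_1}$ depends only on $Q_{j_1}(t)$. This interval has at most $4/h$ possible values. So at most $4T/h$ targets satisfy (3) with $j<j_1$.

*Aligned edges.* An edge into $S'$ has *class* $\ell\in\{h,2h,4h,\dots\}$ if its length is in $[\ell,2\ell)$. There are at most $J$ classes. Let $\deg_\ell x$ count the edges of class $\ell$ leaving $x$. Call such an edge $x\to z$ *aligned* if

$$|\langle u,z-x\rangle|\le\eta\ell/\deg_\ell x.$$

By (1), the expected number of aligned edges is at most $C\eta Jn$.

*Remaining targets.* Fix $u$, a level $j\ge j_1$, an interval $Q$ and a class $\ell$. If the edge in (3) has class $\ell$ and is not aligned, then $\deg_\ell x>\eta\ell2^j/8$. Choose a maximal $4\ell$-separated set among the vertices of $X_j(Q)$ satisfying this inequality. Their class-$\ell$ neighborhoods are disjoint, so there are at most $8T/(\eta\ell2^j)$ chosen vertices.

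Every target under consideration is within $6\ell$ of a chosen vertex. It also lies in the strip $\varphi^{-1}(Q)$, whose width is at most $2h$. The intersection of such a disc and strip contains $O(\ell/h)$ points of $S'$. Hence there are at most $CT2^{-j}/(\eta h)$ such targets. Summing over $Q$, $j$ and $\ell$ gives $CJ^2T/(\eta h)$.

The success probability is therefore at most

$$C\Big(\frac1n+\frac T{nh}+\eta J+\frac{J^2T}{\eta nh}\Big).$$

We may assume $T\le nh$, and taking $\eta=\sqrt{JT/(nh)}$ proves the first claim.

For random data in dimension $d\ge2$, use scores that depend only on the first two coordinates. The projected points are independent with bounded density in the unit disc. As in Corollary 1, with high probability half of them are $cn^{-1/2}$-isolated, and the first claim applies. □

## C PROOF FOR LEMMA 3

Identify a simplex with its tuple of vertices, and put $\Pi(\Delta)=\Delta^0\times\dots\times\Delta^d$. If $\operatorname{vol}\Delta=v$, then $\Pi(\Delta)$ has product measure $(4^{-d}v)^{d+1}$. Let $\mathcal F(v)$ be a maximal family of volume-$v$ simplices in $E$ whose sets $\Pi(\Delta)$ are pairwise disjoint. It is finite, because these sets lie in $E^{d+1}$.

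**Property 1.** Let $\Sigma$ be a simplex of largest volume in the closure of $K$. Cramer's rule gives $K\subset\Sigma[1]$, so $\operatorname{vol}\Sigma\ge c\operatorname{vol}K$. For large $C_1$, we can shrink $\Sigma$ about its centroid to a simplex $\Sigma_0$ of volume $v$.

By maximality, some $\Delta\in\mathcal F(v)$ admits a simplex $\Delta'\in\Pi(\Delta)\cap\Pi(\Sigma_0)$. By (F1), (F2) and $\Delta'\subset\Sigma_0$,

$$\Delta\subset\Delta'[M_0]\subset\Sigma_0[(d+1)M_0].$$

The last set lies in a fixed dilate of $\Sigma_0$ about its centroid. If $C_1$ is large enough, this dilate lies in $\operatorname{int}\Sigma\subset K$.

**Property 2.** If $\Delta\subset K$, then $\Pi(\Delta)\subset K^{d+1}$. Comparing measures gives the bound.

**Property 3.** Fix a point $x$. If $x\in\Delta\in\mathcal F(v)$, then by (F1) and (F2) the set $\Pi(\Delta)$ lies in

$$\Omega_x=\{\Delta'\subset E:\operatorname{vol}\Delta'\le v,\ x\in\Delta'[M_0]\}.$$

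Parametrize $\Delta'$ by its first vertex and its $d$ edge vectors from that vertex. Given the edge vectors, the condition $x\in\Delta'[M_0]$ confines the first vertex to a set of volume $O(v)$.

The edge vectors have length at most 2, and their determinant has absolute value $O(v)$. Such tuples have measure $O(v)$. To see this, bound Lebesgue measure on this bounded set by a constant times Gaussian measure. The absolute determinant of a standard Gaussian matrix is a product $\chi_1\cdots\chi_d$ of independent chi variables with $1,\dots,d$ degrees of freedom, and

$$\Pr[\chi_1\cdots\chi_d\le t]\le t\prod_{i=2}^d\mathbb E\chi_i^{-1}=O(t).$$

Thus $\Omega_x$ has measure $O(v^2)$. It contains at most $Cv^2/v^{d+1}=Cv^{1-d}$ of the disjoint sets $\Pi(\Delta)$. □
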